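# Lengthening Makes the Unmodified BFGS Update Globally Convergent for Nonsmooth and Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method with an Armijo–Wolfe line search can fail on smooth nonconvex functions and on polyhedral convex functions. This paper shows that both failures can be removed by changing only the line search. We use lengthening, a device introduced to protect BFGS from noise, and we allow the iterate to stay in place while the matrix is updated. The classical update is applied at every iteration, without damping, skipping, scaling, restarting or aggregation of gradients. A deterministic, monotone line search gives convergence on every convex function with bounded level sets. A randomized line search gives a Clarke stationary cluster point almost surely on every smooth or semialgebraic locally Lipschitz function of at least linear growth, and it tolerates bounded gradient errors. A nonmonotone choice gives the rate $O(d^2\log^2N/N)$ on Lipschitz convex functions. The proofs use the fact that BFGS updating at a fixed point is recursive least squares on a hyperplane.

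## 1. Introduction

The BFGS method is used far beyond the smooth convex problems on which Powell [15] proved that it converges. It is a standard tool for nonconvex problems, and it often succeeds on nonsmooth ones [11]. With the usual line searches, however, it can fail in both settings. In this paper we show that the search direction and the updating formula need not be changed to obtain convergence.

Our starting point is the noise-tolerant method of Shi, Xie, Byrd and Nocedal [16], which develops an idea from [18]. That method separates the step from the interval over which the gradient difference is measured, and lengthens the interval when noise would corrupt the difference. It is intended for general nonlinear problems, but its analysis requires smoothness and strong convexity.

We consider the problem
$$\min_{x\in\mathbb R^d}\phi(x),$$
where $\phi$ is locally Lipschitz, with Clarke subdifferential $\partial\phi$ and optimal value $\phi^*$. At a point $x$ we observe $\phi(x)$ and a vector $g(x)$ with
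$$\operatorname{dist}(g(x),\partial\phi(x))\le\epsilon_g. \tag{1.1}$$
Except in Section 4, $\epsilon_g=0$. All norms are Euclidean.

Lengthening is relevant even without noise, because a kink has the same effect as noise: the gradient difference does not shrink with the step. A short step across a kink therefore reports a huge curvature, which makes later steps shorter still. Xie [17] constructs a coercive maximum of four affine functions in the plane on which classical BFGS converges in this way to a nonstationary point.

Smooth nonconvex counterexamples are due to Dai [4], Mascarenhas [14] and Diao [7]. Lewis and Overton [11] posed the challenge of proving stationarity for semialgebraic functions; a counterexample of Lai is reported in [17]. Positive nonsmooth results for the unmodified update cover structured classes, such as norms and certain smooth-plus-homogeneous functions [17]. General guarantees have required a different algorithm. Li and Fukushima [12] alter the gradient difference. Lukšan and Vlček [13] aggregate subgradients and safeguard the update. Curtis, Robinson and Zhou [3] damp the update and compute steps by a bundle method or by gradient sampling [1].

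The work closest to ours is that of Guo and Lewis [8]. They ask when repeated unit-step BFGS updates at a fixed point produce descent, and whether such updates can support a nonsmooth algorithm. They prove termination for strictly convex quadratics and for smooth strictly convex functions of one variable. We treat the same questions with a chosen differencing interval in place of the unit step.

We make three contributions: i) a deterministic, monotone line search under which BFGS minimizes every convex function with bounded level sets (Theorem 3.4); ii) a randomized line search that gives stationarity for nonsmooth nonconvex functions with gradient errors (Theorem 4.3); iii) a polynomial complexity bound for Lipschitz convex functions (Theorem 5.1). To our knowledge, these are the first guarantees on these classes for the BFGS direction with the unmodified update applied at every iteration.

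Section 2 describes the algorithm and the identity behind it. Section 3 treats convex functions, Section 4 treats nonconvex functions and errors, and Section 5 gives the complexity bound. Section 6 contains final remarks.

## 2. The Algorithm

Write $g_k=g(x_k)$. All methods in this paper have the form of [16, Algorithm 2.1], with a step that is either the whole differencing interval or zero.

**Algorithm 2.1. BFGS with lengthening**

**Input:** $x_0$ and $H_0\succ0$. For $k=0,1,\dots$, stopping if $g_k=0$:

1. Set $p_k=-H_kg_k$.
2. Choose $\beta_k>0$, and set $s_k=\beta_kp_k$, $z_k=x_k+s_k$, $v_k=g(z_k)$ and $y_k=v_k-g_k$. The choice must give $y_k^Ts_k>0$.
3. With $w_k=1/y_k^Ts_k$, set
$$H_{k+1}=(I-w_ks_ky_k^T)H_k(I-w_ky_ks_k^T)+w_ks_ks_k^T. \tag{2.1}$$
4. Either *accept* the step, $x_{k+1}=z_k$, or take a *null step*, $x_{k+1}=x_k$.

The term null step comes from bundle methods. For convex functions we fix $c_2\in(0,1)$ and a nonincreasing sequence with
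$$0<\delta_k\le\tfrac12,\qquad \delta_k\to0,\qquad \delta_k^2\log k\to\infty. \tag{2.2}$$
Accepted steps must satisfy
$$\phi(z_k)<\phi(x_k)-\delta_k^2\quad\text{(decrease)},\qquad v_k^Tp_k\ge c_2\,g_k^Tp_k\quad\text{(Wolfe)}. \tag{2.3}$$

**Algorithm 2.2. Line search for convex functions**

1. Optionally, run a classical line search. If its result satisfies (2.3), accept it.
2. Otherwise, choose $\beta_k$ so that $-g_k^Ts_k=\delta_k$. If the decrease condition holds there, find a step satisfying (2.3) and accept it.
3. Otherwise, take a null step with this $\beta_k$. If $\phi(z_k)>\phi(x_k)+2$, first reduce $\beta_k$ so that $1\le\phi(z_k)-\phi(x_k)\le2$, and call the null step *capped*.

Step 2 is well defined when $\phi$ is convex with bounded level sets. The steplengths giving the required decrease form a bounded open interval, and $v_k^Tp_k\ge0$ near its right end.

### 2.1. Motivation of the Null Step

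Let $B_k=H_k^{-1}$, and define
$$\gamma_k=g_k^TH_kg_k,\qquad u_k=p_k/\gamma_k,\qquad \lambda_k=-g_k^Ts_k,\qquad r_k=y_k^Tu_k,$$
$$P_k=H_k-p_kp_k^T/\gamma_k,\qquad \sigma_k=w_k\,y_k^TP_ky_k,\qquad V_k=\gamma_k\det B_k.$$
Then $s_k=\lambda_ku_k$, $r_k=1+v_k^Tu_k$ and $w_kr_k=1/\lambda_k$. The normalized direction $u_k$ lies in the hyperplane $\Pi_k=\{u:g_k^Tu=-1\}$. On this hyperplane we set
$$Q_k(u)=(u-u_k)^TB_k(u-u_k)=u^TB_ku-1/\gamma_k.$$

**Lemma 2.1.** *At every iteration,*
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+w_k\|y_k\|^2,\qquad \frac{V_{k+1}}{V_k}=\frac{\gamma_{k+1}\,y_k^Ts_k}{\lambda_k^2},\qquad V_k\le\|g_k\|^2(\operatorname{tr}B_k)^{d-1}. \tag{2.4}$$
*At a null step, for every $u\in\Pi_k$,*
$$Q_{k+1}(u)=Q_k(u)+w_k\Big[(y_k^Tu)^2-\frac{r_k^2}{1+\sigma_k}\Big], \tag{2.5}$$
$$w_k\big(y_k^T(u-u_k)\big)^2\le\sigma_kQ_k(u), \tag{2.6}$$
$$V_{k+1}=(1+\sigma_k)V_k,\qquad P_{k+1}=P_k-\frac{w_kP_ky_ky_k^TP_k}{1+\sigma_k}\succeq0. \tag{2.7}$$

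*Proof.* Since $B_ks_k$ is a multiple of $g_k$, the direct form of (2.1) is
$$B_{k+1}=B_k-g_kg_k^T/\gamma_k+w_ky_ky_k^T. \tag{2.8}$$
This gives the trace bound. The rest of (2.4) follows from the classical formula $\det B_{k+1}/\det B_k=y_k^Ts_k/s_k^TB_ks_k$, from $s_k^TB_ks_k=\lambda_k^2/\gamma_k$, and from $V_k=g_k^T\operatorname{adj}(B_k)g_k$.

At a null step $g_{k+1}=g_k$. Using (2.1) and $g_k^TH_ky_k=-\gamma_kr_k$, we get
$$\gamma_{k+1}=(g_k+y_k/r_k)^TH_k(g_k+y_k/r_k)+w_k\lambda_k^2=\frac{1+\sigma_k}{w_kr_k^2}.$$
With (2.8) and (2.4), this gives (2.5) and the formula for $V_{k+1}$.

Let the columns of $Z$ be an orthonormal basis of $g_k^\perp$. Then $P_k=Z(Z^TB_kZ)^{-1}Z^T$, since both sides annihilate $g_k$ and map $B_kZ$ to $Z$. The Cauchy–Schwarz inequality gives (2.6). By (2.8), $Z^TB_{k+1}Z=Z^T(B_k+w_ky_ky_k^T)Z$, and the Sherman–Morrison formula completes (2.7). ∎

By (2.5), a sequence of null steps minimizes a growing sum of squares over a fixed hyperplane. Its minimizers satisfy
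$$u_{k+1}=u_k-P_{k+1}v_k/\lambda_k.$$
If $\lambda_k$ is held constant, the trial points $z_k$ therefore follow a preconditioned subgradient method for $\phi$ on a hyperplane, much like the online Newton step of [9]. Thus the update itself does the aggregation that other nonsmooth methods perform explicitly. An energy identity related to (2.5), for accepted steps, appears in [17, Lemma 2]. A different regression view of quasi-Newton updates is given in [10].

*Remark 1.* Theorems 3.4 and 4.3 hold for every $x_0$ and $H_0$. One may therefore run classical Armijo–Wolfe BFGS while $\|y_k\|^2\le M\,y_k^Ts_k$, for a large constant $M$, and switch at the first violation, keeping the matrix. If no switch occurs, Powell's argument [15] gives $\liminf\|g_k\|=0$. On a convex function with exact $M$-Lipschitz gradients no switch occurs, so the classical convergence rates are retained.

## 3. Convergence Analysis

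We now analyze Algorithm 2.1 with the line search of Algorithm 2.2.

**Assumption 3.1.** *The function $\phi:\mathbb R^d\to\mathbb R$ is convex with bounded level sets, and $g(x)$ is an arbitrary element of $\partial\phi(x)$.*

All points $x_k$ and $z_k$ lie in $\mathcal L=\{z:\phi(z)\le\phi(x_0)+2\}$. Let $D$ be the diameter of $\mathcal L$, and let $G$ bound the subgradients on it. We argue by contradiction, so suppose that for some $\epsilon>0$,
$$\phi(x_k)-\phi^*\ge\epsilon\qquad\text{for all }k. \tag{3.1}$$

Convexity gives $y_k^Ts_k\ge\lambda_k+\phi(z_k)-\phi(x_k)$. Hence $y_k^Ts_k\ge\delta_k/2$ at every null step, and $y_k^Ts_k\ge1$ at a capped one. Since $\lambda_k\le\delta_k$, null steps satisfy
$$\delta_kw_k\le2,\qquad \delta_kw_kr_k\ge1,\qquad\text{and}\quad r_k\ge1/\delta_k\ \text{ if capped}. \tag{3.2}$$

Let $J_N$ be the number of accepted steps before iteration $N$. By (2.2) and (2.3),
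$$J_N\le(\phi(x_0)-\phi^*)/\delta_N^2=o(\log N). \tag{3.3}$$
The first lemma is a trace and determinant estimate in the tradition of [2, 15].

**Lemma 3.2.** *Under Assumption 3.1 and (3.1), for all large $N$,*
$$\max_{k\le N}\operatorname{tr}B_k\le\frac{9G^2N}{\delta_N},\qquad \sum_{k<N,\ k\text{ null}}\log(1+\sigma_k)\le2(d+J_N)\log N.$$

*Proof.* Each null step adds at most $8G^2/\delta_N$ to the trace. An accepted step has $y_k^Ts_k\ge(1-c_2)\lambda_k$ and $\delta_k^2\le\lambda_k\le GD$. The accepted steps therefore add $O(\delta_N^{-4})=o(\log^2N)$ in total, which proves the first bound.

By (3.1), $\|g_k\|\ge\epsilon/D$. At an accepted step $k<N$, (2.4) thus gives
$$\frac{V_{k+1}}{V_k}\ge\frac{(\epsilon/D)^2}{\operatorname{tr}B_{k+1}}\cdot\frac{1-c_2}{GD}\ge N^{-2}.$$
It also gives $V_N/V_0\le N^{2d}$. The second bound now follows from (2.7). ∎

The next lemma is the main step. It limits the length of a run of null steps over which the determinant grows moderately. Its potential is a Moreau envelope, as in the analysis of subgradient methods in [5]. Here the envelope is taken in the BFGS metric, and its parameter grows with the determinant to offset the change of metric.

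**Lemma 3.3.** *Under Assumption 3.1 and (3.1), there is an integer $L>2$ with the following property for all large $N$. If $\sqrt N\le n\le N/L$ and all iterations $k\in[n,Ln)$ are null steps, then*
$$\prod_{n\le k<Ln}(1+\sigma_k)>N^{1/4}.$$

*Proof.* Set $\rho=\epsilon/(2GD)\le1/2$ and $A=3/\rho^2$. Choose $L$ so that
$$\log(L/2)>1+16A(8A+1)/\rho^2. \tag{3.4}$$
Suppose that the product is at most $N^{1/4}$. Then at most $\log_2N\le n/2$ indices of the run have $\sigma_k>1$. For large $N$, we also have $\delta_k\le\min\{\epsilon,\rho,1/(8A+1)\}$ throughout the run.

Let $x$, $g$ and $\Pi$ be the common iterate, subgradient and hyperplane. For $u\in\Pi$, define
$$\psi_k(u)=\frac{\phi(x+\delta_ku)-\phi(x)}{\delta_k},\qquad q_k(u)=\delta_kQ_k(u).$$
Convexity gives $-1\le\psi_{k+1}\le\psi_k$. By (2.5),
$$q_{k+1}(u)\le q_k(u)+\delta_kw_k\Big[(y_k^Tu)^2-\frac{r_k^2}{1+\sigma_k}\Big]. \tag{3.5}$$
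At an uncapped step, $v_k\in\partial\psi_k(u_k)$ and $-\rho\le\psi_k(u_k)\le r_k-1$.

Let $x^*$ be a minimizer, $a=g^T(x-x^*)\in[\epsilon,GD]$, and $u^*=(x^*-x)/a\in\Pi$. Convexity, the bound $\|u^*\|\le D/\epsilon$ and Lemma 3.2 give
$$\psi_k(u^*)\le-2\rho,\qquad |y_k^Tu^*|\le1/\rho,\qquad q_k(u^*)\le Ak. \tag{3.6}$$

*Step 1: a starting index.* Sum (3.5) at $u^*$ over $[n,2n)$. By (3.2) and (3.6),
$$\sum_{n\le k<2n}\frac{r_k}{1+\sigma_k}\le2An.$$
At least $n/2$ of these indices have $\sigma_k\le1$, so some $k_0\in[n,2n)$ has $r_{k_0}\le8A$. By (3.2), this step is uncapped.

*Step 2: the potential.* Put $C_1=2GD/\delta_N$ and $C_0=18C_1^2$. Let $T_{k_0}=C_0$ and $T_{k+1}=(1+\sigma_k)T_k$, so that $T_k\le C_0N^{1/4}\le k$. Define
$$\Psi_k=\min_{u\in\Pi}\Big\{\psi_k(u)+\frac{C_0+q_k(u)}{T_k}\Big\}.$$
Then $\Psi_k\ge-1$, and taking $u=u_{k_0}$ shows that $\Psi_{k_0}\le8A$. We prove by induction that
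$$\Psi_{k+1}\le\Psi_k-\frac{\rho^2}{8A(1+\sigma_k)k},\qquad k_0\le k<Ln. \tag{3.7}$$

Assume $\Psi_k\le8A$, and let $\hat u$ attain the minimum. Since $\psi_k(\hat u)\le8A$, the point $x+\delta_k\hat u$ lies in $\mathcal L$. Hence $|y_k^T\hat u|\le C_1$. Set
$$\xi=v_k^T(u_k-\hat u)=r_k-y_k^T\hat u.$$

*Step 3: a lower bound on $\xi$.* We claim that
$$\xi\ge\frac{\rho^2T_k}{4Ak}. \tag{3.8}$$
If the step is uncapped, compare $\hat u$ with $u_k+\tau(u^*-u_k)$, where $\tau=\rho T_k/(2Ak)\le1$. By (3.6),
$$\xi\ge\psi_k(u_k)-\psi_k(\hat u)\ge\tau\rho-\tau^2Ak/T_k,$$
which is (3.8). If the step is capped, convexity and $\lambda_k\le\delta_k$ give
$$\xi\ge\frac{\phi(x+\lambda_ku_k)-\phi(x+\lambda_k\hat u)}{\lambda_k}\ge\frac1{\delta_k}-\psi_k(\hat u)\ge1.$$
This implies (3.8) because $T_k\le k$.

*Step 4: descent.* Substitute $y_k^T\hat u=r_k-\xi$ in (3.5) and use (2.6):
$$q_{k+1}(\hat u)\le(1+\sigma_k)q_k(\hat u)+\delta_kw_kr_k\Big[\frac{r_k\sigma_k}{1+\sigma_k}-2\xi\Big].$$
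We bound the last term using (3.2). If $r_k\ge3C_1$, then $r_k\le3\xi/2$, and the term is at most $-\xi/2$. If $r_k<3C_1$, it is at most $2r_k^2\sigma_k-2\xi\le C_0\sigma_k-2\xi$. In both cases,
$$C_0+q_{k+1}(\hat u)\le(1+\sigma_k)\big(C_0+q_k(\hat u)\big)-\xi/2.$$
Divide by $T_{k+1}$ and add $\psi_{k+1}(\hat u)\le\psi_k(\hat u)$. With (3.8), this proves (3.7).

Finally, sum (3.7), keeping only the terms with $k\ge2n$ and $\sigma_k\le1$:
$$8A+1\ge\frac{\rho^2}{16A}\big(\log(L/2)-1\big).$$
This contradicts (3.4). ∎

**Theorem 3.4.** *Suppose that Assumption 3.1 holds. For every $x_0$ and $H_0\succ0$, Algorithm 2.1 with the line search of Algorithm 2.2 either stops at a minimizer or generates iterates with $\phi(x_k)\downarrow\phi^*$. In particular, every cluster point is a minimizer.*

*Proof.* Otherwise (3.1) holds for some $\epsilon>0$. The range $[\sqrt N,N)$ contains at least $\log N/(2\log L)-2$ disjoint windows $[L^i,L^{i+1})$. At most $J_N$ of them contain an accepted step. By Lemmas 3.2 and 3.3, at most $8(d+J_N)$ of them consist entirely of null steps. For large $N$ this contradicts (3.3). ∎

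The theorem applies in particular to the polyhedral counterexample of [17].

## 4. Nonconvex Functions and Errors in the Gradient

Without convexity, the envelope argument is no longer available. We replace it by an occasional accepted step at a random time.

**Assumption 4.1.** *The function $\phi$ is locally Lipschitz, and for a known $\mu>0$:*

1. *$\liminf_{\|x\|\to\infty}\phi(x)/\|x\|>\mu$.*
2. *On every line, $\frac{d}{dt}\phi(x+te)=v^Te$ for almost every $t$ and all $v\in\partial\phi(x+te)$.*
3. *The error bound (1.1) holds with a known $\epsilon_g\le\mu/8$.*

Condition 2 holds for all locally Lipschitz functions that are Clarke regular or semialgebraic [6], and so for all convex or continuously differentiable functions. Condition 1 can be imposed on a function that is bounded below by adding a penalty outside a large ball.

The iterations are grouped into cycles $j=1,2,\dots$, with parameters
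$$\nu_j=\frac{\mu}{8\sqrt j},\qquad \theta_j=\sqrt{\frac{\nu_j+\epsilon_g}{\mu}}\le\frac12.$$

**Algorithm 4.1. Line search in cycle $j$**

Let $H$ be the matrix at the start of the cycle, and set $\Omega_j=j^5(\operatorname{tr}H+\operatorname{tr}H^{-1})$. Draw a budget uniformly from $[0,\Omega_j]$. At each iteration of the cycle:

1. Let $e_k=p_k/\|p_k\|$. If $-g_k^Te_k\ge\mu\theta_j$, call the iteration *regular* and set $b=-\nu_j$. Otherwise call it *oblique* and set $b=\mu$.
2. Choose $\beta_k$ so that
$$j^{-2}\le\phi(z_k)-\phi(x_k)-b\|s_k\|\le2j^{-2},\qquad v_k^Te_k\ge b-\epsilon_g. \tag{4.1}$$
3. If $\phi(z_k)<\phi(x_k)-1/j$, accept the step and end the cycle, which is then *successful*.
4. Otherwise, if the sum of the weights $w_i$ in this cycle has reached the budget, end the cycle, accepting the step exactly when the iteration is regular.
5. Otherwise, take a null step and continue the cycle.

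Any iteration may instead accept a classical Wolfe step that decreases $\phi$ by more than $1/j$. This also ends the cycle successfully. The rules that select steplengths are arbitrary, but they must be deterministic and must not use the budget.

Conditions (4.1) can always be met. The function $t\mapsto\phi(x_k+te_k)-\phi(x_k)-bt$ starts at zero and tends to infinity. It therefore passes from $j^{-2}$ to $2j^{-2}$ on an interval where it stays between these values. Its derivative is positive on a subset of positive measure of that interval, and almost every point of this subset satisfies (4.1).

Cycle $j$ raises $\phi$ by at most $2j^{-2}$. Hence $\phi(x_k)\le\phi(x_0)+4$, and the values $\phi(x_k)$ converge. By (4.1) and the growth condition, all points $x_k$ and $z_k$ lie in a closed ball $\mathcal B$ that does not depend on the budgets. In this section $D$ is its diameter, and $G\ge\mu$ bounds both $\|g\|$ and the Lipschitz constant of $\phi$ on $\mathcal B$.

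From (4.1) and $r_k=1+v_k^Te_k/(-g_k^Te_k)$, we obtain
$$r_k\ge1-\theta_j\quad\text{(regular)},\qquad r_k\ge\frac{7}{8\theta_j}\quad\text{(oblique)}. \tag{4.2}$$
In both cases $y_k^Te_k\ge\mu\theta_j/2$ and $\|s_k\|\ge j^{-2}/(2G)$. Since $\theta_j\ge j^{-1/4}/3$,
$$\frac1{2GD}\le w_k\le\bar w_j:=\frac{12G}{\mu}\,j^{9/4}. \tag{4.3}$$
Thus the update is well defined and every cycle is finite. An unsuccessful regular iteration also has $\nu_j\|s_k\|\le3/j$, that is,
$$\|s_k\|\le\ell_j:=\frac{24}{\mu\sqrt j}.$$

Near a nonstationary point, all gradients have a positive component along some direction $h$. The next lemma shows that a long run of null steps must then meet many gradients whose component along $h$ exceeds the current one.

**Lemma 4.2.** *Let $6G\sqrt{\epsilon_g/\mu}<\epsilon\le G$ and $\rho=\epsilon/(2G)$. There is a deterministic $j_0$ with the following property. Suppose that cycle $j\ge j_0$ starts at $x$, and that a unit vector $h$ satisfies $g(z)^Th\ge\epsilon$ whenever $\|z-x\|\le\ell_j$. Then, with conditional probability at least $\rho^3/32$, the cycle either is successful or moves to a point $z$ with*
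$$\|z-x\|\le\ell_j,\qquad g(z)^Th\ge\tfrac32\,g(x)^Th.$$

*Proof.* Take $j_0$ so large that $\theta_j\le\rho/3$ and $\bar w_j\le j^5\le\Omega_j/2$. Consider the cycle run with an unlimited budget. If it succeeds before the weights of its null steps sum to more than $\Omega_j/2$, the actual cycle succeeds with probability at least $1/2$.

Otherwise, consider its null steps up to the first time that their total weight $W$ exceeds $\Omega_j/2$. Then $W\le\Omega_j$, and the actual cycle ends at the iteration $k$ among these with probability $w_k/\Omega_j$.

Let $a=g(x)^Th\in[\epsilon,G]$ and $u=-h/a\in\Pi_k$. Call an iteration *good* if it is regular and $v_k^Th\ge3a/2$. Let $W_{\rm good}$ be the total weight of the good iterations. It suffices to prove $W_{\rm good}\ge\rho^3\Omega_j/32$.

We have $y_k^Tu=1-v_k^Th/a$, and always $|y_k^Tu|\le1/\rho$. At a regular iteration that is not good, $2\rho\le v_k^Th/a<3/2$. There $|y_k^Tu|\le1-\rho$, while (4.2) gives $r_k\ge1-\rho/2$. At an oblique iteration, (4.2) gives $r_k\ge2/\rho$. With $\pi_k=\sigma_k/(1+\sigma_k)$, all cases therefore satisfy
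$$(y_k^Tu)^2-r_k^2(1-\pi_k)\le-\frac\rho2+\frac{4\pi_k}{\rho^2}+\frac{2}{\rho^2}\mathbf 1_{\rm good}\le-\frac\rho4+\frac{16\pi_k^2}{\rho^5}+\frac{2}{\rho^2}\mathbf 1_{\rm good}.$$
By the Cauchy–Schwarz inequality and (2.7),
$$w_k\pi_k^2\le\frac{w_k^3\|y_k\|^2\|P_ky_k\|^2}{1+\sigma_k}\le4G^2\bar w_j^2\,(\operatorname{tr}P_k-\operatorname{tr}P_{k+1}).$$
Now sum (2.5). Since $Q_k(u)\ge0$, $\|u\|\le1/\epsilon$ and $0\preceq P_k\preceq H_k$, we get
$$\frac\rho4W\le\frac2{\rho^2}W_{\rm good}+\frac{\operatorname{tr}H^{-1}}{\epsilon^2}+\frac{64G^2\bar w_j^2}{\rho^5}\operatorname{tr}H.$$
By (4.3), the last two terms are $O(j^{-1/2})\,\Omega_j$, uniformly in $H$. After increasing $j_0$, their sum is at most $\rho\Omega_j/16$. The claim follows from $W>\Omega_j/2$. ∎

**Theorem 4.3.** *Suppose that Assumption 4.1 holds, and run Algorithm 2.1 with the line search of Algorithm 4.1 from any $x_0$ and $H_0\succ0$. Let $x^{(j)}$ be the iterate at the start of cycle $j$, and define*
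$$\mathcal N=\big\{x:\operatorname{dist}(0,\partial\phi(x))\le7G\sqrt{\epsilon_g/\mu}\big\}.$$
*With probability one, either the method stops at a point of $\mathcal N$, or*
$$\sum_{j\ge1}\frac1j\,\mathbf 1\big\{\operatorname{dist}(x^{(j)},\mathcal N)\ge t\big\}<\infty\qquad\text{for every }t>0. \tag{4.4}$$
*In the second case the iterates have a cluster point in $\mathcal N$. When $\epsilon_g=0$, the set $\mathcal N$ is the set of Clarke stationary points.*

*Proof.* Note that $\epsilon_g\le G\sqrt{\epsilon_g/\mu}$, so a point with $g(x)=0$ lies in $\mathcal N$.

Let $\bar x\in\mathcal B\setminus\mathcal N$, and let $h$ be the direction of the shortest vector in $\partial\phi(\bar x)$. By upper semicontinuity of $\partial\phi$, there are $R>0$ and $\epsilon\in(6G\sqrt{\epsilon_g/\mu},\,G]$ such that
$$g(z)^Th\ge\epsilon\qquad\text{whenever }\|z-\bar x\|\le2R.$$
Let $O$ be the open ball of radius $R$ about $\bar x$. Choose $n$ with $(3/2)^n\epsilon>G$, and $j_1\ge j_0$ with $n\ell_{j_1}\le R$.

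Suppose that $j\ge j_1$ and $x^{(j)}\in O$, and apply Lemma 4.2 to consecutive cycles. Its second outcome cannot occur $n$ times in a row, since that would give $g(z)^Th>G$. Hence one of the cycles $j,\dots,j+n-1$ is successful with conditional probability at least $(\rho^3/32)^n$.

Let $\chi_i$ indicate that cycle $i$ is successful. The total decrease of $\phi$ is bounded, so $\sum_i\chi_i/i\le\phi(x_0)+4-\phi^*$. Consequently,
$$\Big(\frac{\rho^3}{32}\Big)^n\sum_{j\ge j_1}\frac{\Pr(x^{(j)}\in O)}{j}\le\mathbb E\sum_{j\ge j_1}\frac1j\sum_{i=j}^{j+n-1}\chi_i\le n^2\big(\phi(x_0)+4-\phi^*\big).$$
Thus $\sum_j\mathbf 1\{x^{(j)}\in O\}/j$ is finite almost surely.

For each rational $t>0$, finitely many such balls cover the compact set $\{x\in\mathcal B:\operatorname{dist}(x,\mathcal N)\ge t\}$. This proves (4.4). The statement about cluster points follows because the harmonic series diverges and $\mathcal N$ is closed. ∎

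By (4.4) and Kronecker's lemma, the fraction of cycles that start outside any fixed neighborhood of $\mathcal N$ tends to zero. With exact gradients, the iterates almost surely do not converge to a nonstationary point.

## 5. A Complexity Bound

The preceding proofs allow exponentially long runs of null steps. For convex functions, a polynomial bound is possible if monotonicity is given up. We take one long step and then measure every curvature pair from the point reached. Identity (2.5) then supports the regret argument of [9].

Let $\phi$ be convex and $G$-Lipschitz, with a minimizer $x^*$ such that $\|x_0-x^*\|\le D$. Suppose that, for some $\kappa\ge1$,
$$\phi(z)-\phi^*\ge\frac G\kappa\big(\|z-x^*\|-D\big)\qquad\text{for all }z. \tag{5.1}$$
This can always be arranged. Adding $G\max\{0,\|z-x_0\|-D\}$ to $\phi$ gives (5.1) with $\kappa=2$, after doubling $G$ and $D$.

**Theorem 5.1.** *Let $N\ge1$, $K=d\log(N+2)$, $\Lambda=2500\kappa^7K$ and $H_0=(D/G)I$. In Algorithm 2.1, accept a first step of length $\Lambda D$. Then take $N$ null steps with exact line searches, in which $z_k$ minimizes $\phi$ on the search ray and $v_k\in\partial\phi(z_k)$ satisfies $v_k^Tp_k=0$. Then*
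$$\min_{1\le k\le N}\phi(z_k)-\phi^*\le10^5\kappa^8\,GD\,\frac{d^2\log^2(N+2)}{N}.$$

*Proof.* Rescale so that $G=D=1$. Write $x=x_1$, $g=g_1$, $e=s_0/\Lambda$ and $a=g^T(x-x^*)$. Convexity and (5.1) give
$$y_0^Ts_0\ge g^Ts_0\ge\frac{\Lambda}{2\kappa},\qquad \frac{\Lambda}{2\kappa}\le a\le2\Lambda.$$
We have $B_1=I-ee^T+w_0y_0y_0^T$ and $g^Te\ge1/(2\kappa)$. Null steps only increase $B_k$ on $g^\perp$, so
$$h^TB_kh\ge\|h\|^2-(e^Th)^2\ge\frac{\|h\|^2}{4\kappa^2}\qquad\text{for }h\perp g. \tag{5.2}$$

Let $u^*=(x^*-x)/a$ and $E_k=a^2Q_k(u^*)$. Then $E_1\le(x^*-x)^TB_1(x^*-x)\le33\kappa\Lambda$. We show by induction that, for $1\le i\le N$,
$$\lambda_i\ge a/2,\qquad E_{i+1}\le E_i-(\phi(z_i)-\phi^*)+2a\log(1+\sigma_i). \tag{5.3}$$

Assume (5.3) for $i<k$. Exact line searches give $r_i=1$ and $w_i=1/\lambda_i\le2/a$. Each null step multiplies the determinant of $B_i$ restricted to $g^\perp$ by $1+\sigma_i$. Hence (5.2) gives
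$$\sum_{1\le i<k}\log(1+\sigma_i)\le d\log\big(1+32\kappa^2N/a\big)\le K.$$
Summing (5.3), we obtain
$$E_k+\sum_{1\le i<k}(\phi(z_i)-\phi^*)\le37\kappa\Lambda K. \tag{5.4}$$

By (5.2), the point $x+au_k$ of the search ray lies within $2\kappa\sqrt{E_k}$ of $x^*$. Since $z_k$ minimizes $\phi$ on that ray, (5.1) and (5.4) give
$$\|z_k-x^*\|\le1+2\kappa^2\sqrt{E_k}\le625\kappa^6K\le a/2.$$
Thus $\lambda_k=a-g^T(z_k-x^*)\in[a/2,3a/2]$. In particular, $z_k$ is interior to the ray, so the required $v_k$ exists.

Put $\xi=v_k^T(z_k-x^*)$. Then $\phi(z_k)-\phi^*\le\xi\le a/2$ and $a\,y_k^Tu^*=a-\xi$. By (2.5),
$$E_{k+1}-E_k=\frac1{\lambda_k}\Big[\xi^2-2a\xi+\frac{a^2\sigma_k}{1+\sigma_k}\Big]\le-\xi+2a\log(1+\sigma_k).$$
This completes the induction. The theorem follows from (5.4) with $k=N+1$. ∎

## 6. Final Remarks

Lengthening was introduced to keep noise out of the BFGS matrix. Together with null steps, it also removes the need for smoothness and convexity in the convergence theory. The known counterexamples can therefore be avoided without altering the update.

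The results have limits. The line searches were designed for the proofs and have not been tested numerically. Theorems 3.4 and 4.3 give no useful rate, while Theorem 5.1 needs a long uphill step and exact line searches. Theorem 4.3 assumes exact function values, and it does not assert that every cluster point lies in $\mathcal N$. We do not know whether a monotone line search can give the unmodified update polynomial complexity on all convex functions.
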